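\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\TT}{\mathbb T}
\newcommand{\ic}{\mathrm i}
\newcommand{\cB}{\mathcal B}
\newcommand{\cA}{\mathcal A}
\newcommand{\cH}{\mathcal H}
\DeclareMathOperator{\Cp}{Cap}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Non-backtracking insiders and the realizations of a sparse geometric graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We describe a uniformly chosen realization of a random geometric graph on the sphere of $\R^k$, with $n$ vertices, bounded mean degree $\alpha$, connection threshold $\theta$ and $k\asymp\log n$. Up to a vanishing Wasserstein error, it is the sum of two terms. One is a Gaussian field whose precision matrix is the Bethe Hessian. The other is present exactly when $\alpha\theta^2>1$, and is spanned by $k$ approximate non-backtracking eigenvectors at the location $1/\theta$ `inside' the bulk. This gives a polynomial-time sampler for the posterior law of the latent positions, for all $\alpha$ and $\theta$. We also determine the entropy of the graph to leading order.
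\end{abstract}

\maketitle

\section{Introduction}

The non-backtracking matrix $B$ of a graph $G=([n],E)$ is indexed by oriented edges. Its entry at $((u,v),(v',w))$ is $1$ if $v=v'$ and $w\ne u$, and $0$ otherwise. If $A$ and $D$ are the adjacency and degree matrices, the Ihara--Bass formula can be written, for $0<t<1$, as
\begin{equation}\label{eq:IB}
\det(I-tB)=(1-t^2)^{|E|}\det H_t,\qquad H_t:=I+\frac{t^2D-tA}{1-t^2}.
\end{equation}
The symmetric matrix $H_t$ is a normalization of the Bethe Hessian \cite{SKZ}. It is singular exactly when $1/t$ is an eigenvalue of $B$.

In a sparse block model with mean degree $\alpha$, the eigenvalues of $B$ outside the circle of radius $\sqrt\alpha$ are well understood \cite{BLM}. Dall'Amico, Couillet and Tremblay \cite{DCT} noticed a real eigenvalue inside this circle, at the inverse of the correlation between the labels of two neighbours. Coste and Zhu \cite{CZ} proved that this `insider' exists when $\alpha=\omega(\log n)$. They asked what happens at bounded degree, and what insiders can do for reconstruction.

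We study these questions for the high-dimensional random geometric graph of \cite{DGLU,BDER}, at bounded degree. There the insiders turn out to give much more than an estimator. Together with an explicit Gaussian field, they describe the whole conditional law of the hidden points given the graph.

\subsection*{Notations}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|J\|_{\infty\to1}=\max_{s\in[-1,1]^n}\|Js\|_1$. For random quantities, $o(\cdot)$ and $O(\cdot)$ are meant in probability. The letter $K$ denotes constants independent of $n$. The graph induced on the vertices within distance $R$ of $v$ is $\cB_R(v)$. Shannon entropy, relative entropy and quadratic Wasserstein distance are $\Ent$, $\KL$ and $\mathcal W_2$.

\subsection{Setting: geometric graphs in logarithmic dimension}

Fix $\alpha>0$ and $\theta\in(0,1)$, and let $k=k_n$ satisfy
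\begin{equation}\label{A}\tag{A}
k\log\frac1{1-\theta^2}=(2+o(1))\log n .
\end{equation}
Every sequence $k\sim\gamma\log n$ with $0<\gamma<\infty$ is of this form. Let $\sigma$ be the uniform probability on the unit sphere of $\R^k$. Put $\Cp(x)=\{y:\langle x,y\rangle\ge\theta_n\}$, with $\theta_n$ chosen so that $\sigma(\Cp(x))=\alpha/n$. Then $\theta_n\to\theta$ (Lemma \ref{lem:cap}). Draw $x_1,\dots,x_n$ independently from $\sigma$, and join $v\neq w$ in $G$ when $x_w\in\Cp(x_v)$. Let $X$ be the $n\times k$ matrix with rows $x_v$.

A \emph{realization} of $G$ is a configuration of points that produces $G$. The posterior law $\mathbf P_G$ of $X$ given $G$ is the uniform law on realizations, and $\Ent(G)$ is minus the expected logarithm of their volume.

Our results involve one distributional equation. For $t\in(0,1)$ let $C_t\geq0$ be the stochastically largest solution of
\begin{equation}\label{eq:rde}
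C\overset{d}{=}\sum_{i=1}^{N}\frac{t^2C^{(i)}}{1+(1-t^2)C^{(i)}},
\end{equation}
where $N$ is Poisson$(\alpha)$ and the $C^{(i)}$ are independent copies of $C$. Set
\[
\rho_t=\frac{C_t}{1+C_t},\qquad q=\E\rho_\theta .
\]
By Lemma \ref{lem:A2}, $C_t$ vanishes almost surely if and only if $\alpha t^2\le1$.

\subsection{Main results}

Let $\eta>0$, and let $P_t$ be the spectral projector of $H_t$ on $[-\eta,\eta]$. We build a random configuration from $G$ in three steps.
\begin{enumerate}
\item If $q=0$, set $V=0$. Otherwise, among positive semidefinite matrices with diagonal entries at most $k/(qn)$, let $Y$ be the closest to $P_\theta$ in Frobenius norm. Let the columns of $V\in\R^{n\times k}$ be $k$ leading orthonormal eigenvectors of $Y$.
\item Let $[H_\theta]_\eta$ be obtained from $H_\theta$ by replacing each eigenvalue $\lambda$ by the nearest point $[\lambda]_\eta$ of $[\eta,1/\eta]$.
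\item Draw a Haar orthogonal $k\times k$ matrix $O$ and an $n\times k$ matrix $Z$ with independent $\mathcal N(0,1/k)$ entries. Return
\begin{equation}\label{eq:sample}
\widetilde X=\sqrt{qn/k}\;VO+[H_\theta]_\eta^{-1/2}Z .
\end{equation}
\end{enumerate}
This takes two diagonalizations and one convex program, hence polynomial time. Let $\mathbf Q_G$ be the law of $\widetilde X$ given $G$. In the statements below, $\eta=\eta_n$ is any sequence tending to $0$ slowly enough. Equivalently, one lets $n\to\infty$ and then $\eta\to0$.

\begin{theorem}\label{thm:main}
Under \eqref{A}, for every $\alpha>0$ and $\theta\in(0,1)$,
\[
\frac1n\,\E\,\mathcal W_2(\mathbf P_G,\mathbf Q_G)^2\longrightarrow0 .
\]
That is, $\widetilde X$ can be coupled with a uniform realization $X$ of $G$ so that $\frac1n\sum_v\E\|x_v-\widetilde x_v\|^2\to0$.
\end{theorem}

The volume of the set of realizations is governed by a regularized form of the determinant in \eqref{eq:IB}.

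\begin{theorem}\label{thm:ent}
Under \eqref{A}, the expected spectral distribution of $H_\theta$ converges to a probability $\nu$ on $(0,\infty)$, and
\begin{equation}\label{eq:ent}
\lim_{n\to\infty}\frac{2\Ent(G)}{nk}=\int\log\lambda\,d\nu(\lambda)
=\frac\alpha2\log\frac1{1-\theta^2}-\alpha\int_0^\theta\E\Big[\frac{t\rho_t\rho_t'}{1-t^2\rho_t\rho'_t}\Big]dt ,
\end{equation}
where $\rho'_t$ is an independent copy of $\rho_t$.
\end{theorem}

The first term on the right corresponds to the entropy $(\frac\alpha2+o(1))n\log n$ of the Erd\H os--R\'enyi graph $G(n,\alpha/n)$. The two models have the same edge marginals, so the difference of their entropies is the relative entropy of the geometric graph with respect to $G(n,\alpha/n)$. It is therefore $o(n\log n)$ if $\alpha\theta^2\le1$, and of order $n\log n$ otherwise. For $\alpha>1$ the transition occurs at dimension $k\sim2\log n/\log\frac{\alpha}{\alpha-1}$.

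The first term of \eqref{eq:sample} comes from the following description of the insiders. The norm $\|\cdot\|_{\infty\to1}$ detects delocalized vectors and ignores those supported on $o(n)$ vertices.

\begin{theorem}\label{thm:ins}
Assume \eqref{A}, and fix $t$ with $1<1/t<\sqrt\alpha$.
\begin{enumerate}[(i)]
\item If $t$ is not an integer power of $\theta$, then $\|P_t\|_{\infty\to1}=o(n)$.
\item If $t=\theta$, there is a random orthogonal projector $\Pi$ of rank $k$ such that
\[
\|P_\theta-\Pi\|_{\infty\to1}=o(n),\qquad \Big\|\frac kn X^\top\Pi X-qI_k\Big\|=o(1),\qquad \|VV^\top-\Pi\|_F^2=o(k).
\]
\end{enumerate}
\end{theorem}

\begin{remark}
Theorem \ref{thm:ins} concerns approximate eigenvectors. We do not claim that $B$ has isolated exact eigenvalues near $1/\theta$. We have not excluded localized approximate null vectors of $H_\theta$, and step (1) is there to remove them. Theorem \ref{thm:main} makes no claim in total variation.
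\end{remark}

\subsection{Bulk insiders and latent geometry}

The results have a simple interpretation. In high dimension, each coordinate of the points behaves along the edges like a Gaussian Markov chain with correlation $\theta$. On a tree, the precision matrix of this chain is $H_\theta$. On the infinite Poisson tree, however, the Gaussian field with covariance $H_\theta^{-1}$ has mean variance only $1-q$. The points have unit norm, so the missing variance must be carried by the kernel of $H_\theta$. The insiders are thus a condensate, as in the spherical model of Berlin and Kac \cite{BK}; see \cite{Luk} for a Wasserstein version on lattices. Related non-rigorous computations appear in \cite{JMR} for vector spins on sparse graphs, and in \cite{DCT2}, which links insiders to the Nishimori temperature.

To our knowledge, neither the posterior nor the entropy was previously determined in the regime \eqref{A}. At bounded degree, Liu, Mohanty, Schramm and Yang \cite{LMSY} control marginals of the posterior when $k$ exceeds a large power of $\log n$. Posterior moments are also central to the detection bounds of \cite{DMSWX} at polynomial degree. The spectral recovery results of \cite{LS,FZ} need growing degrees, and \cite{MZ} shows that consistent recovery is impossible under \eqref{A}. The entropy is studied in fixed dimension in \cite{VCB}, and in high dimension up to logarithmic factors in \cite{BB}. Our notion of approximate sampling is that of \cite{AMS}, and the integral $\int\log\lambda\,d\nu$ is an analogue of Lyons' tree entropy \cite{Lyons}.

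For block models, the Bethe Hessian at $1/t=\pm\sqrt\alpha$ is analysed by Stephan and Zhu \cite{SZ} and by Dong and McKenzie \cite{DM}. As in \cite{DM}, we build approximate eigenvectors from the Green function of the tree and study transfer operators. At $t=\theta$ our vectors are the linear estimators of Evans, Kenyon, Peres and Schulman \cite{EKPS}. Both \cite{SZ} and \cite{DM} exclude further eigenvectors by counting outliers of $B$, which gives no information inside the circle. We use instead a resampling argument, in the spirit of the local resampling of \cite{BHY}, combined with a uniform law of large numbers. The use of Grothendieck's inequality in step (1) follows \cite{GV}; a different way of removing localized vectors appears in \cite{MRW}.

\subsection*{Organization of the paper}
Section \ref{sec:tree} studies $H_t$ on the Poisson tree, and Section \ref{sec:graph} transfers this to the geometric graph. Theorem \ref{thm:ins} is proved in Section \ref{sec:ins}, and Theorems \ref{thm:main} and \ref{thm:ent} in Section \ref{sec:main}.

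\section{The Bethe Hessian on the Poisson tree}\label{sec:tree}

Fix $t\in(0,1)$ and write $H=H_t$, $C=C_t$ and $a=1-t^2$. For $c\in[0,\infty]$ put
\[
g(c)=\frac1{1+ac},\qquad \Gamma(c)=t^2c\,g(c)=\frac{t^2}{a}\,(1-g(c)),\qquad\text{so that }\ \Gamma'=t^2g^2 .
\]

\subsection{Green functions}

Let $v$ be a vertex of a locally finite graph and let $R\ge1$. Suppose that $\cB_R(v)$ is a tree, and root it at $v$. Set $c_w=\infty$ at depth $R$, and at smaller depths set $c_w=\sum_u\Gamma(c_u)$, the sum being over the children of $w$. Call $c_v^R$ the value at the root. Define
\[
\xi_v^R(w)=\frac1{1+c_v^R}\prod_{u\in(v,w]}t\,g(c_u)\quad\text{for } w\in\cB_R(v),\qquad r_v^R=\delta_v-H\xi_v^R ,
\]
where $(v,w]$ is the path from $v$ to $w$ without $v$, and $\xi_v^R=0$ off the ball. Substitution shows that $H\xi^R_v=\delta_v$ on $\cB_{R-1}(v)$. Hence $r_v^R$ is supported at depth $R$, where it equals $t/a$ times the value of $\xi_v^R$ at the parent. If $\cB_R(v)$ is not a tree, set $c^R_v=0$, $\xi_v^R=0$ and $r_v^R=\delta_v$. In both cases every vector $f$ satisfies
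\begin{equation}\label{eq:green}
f_v=\langle r_v^R,f\rangle+\langle\xi_v^R,Hf\rangle .
\end{equation}

Let $\TT$ be a Galton--Watson tree with Poisson$(\alpha)$ offspring and root $o$. As $R\to\infty$, $c_o^R$ decreases to the largest solution $C$ of \eqref{eq:rde}, and $\xi_v^R$ increases to a limit $\xi_v$. If $C_u$ is the copy of $C$ attached to the descendants of $u$, then $\xi_o(w)=(1+C)^{-1}\prod_{u\in(o,w]}tg(C_u)$.

Given $\TT$, let $\zeta$ be the centred Gaussian process with covariance $t^{\dist(v,w)}$. One checks that $\E[(H\zeta)_v\zeta_w\mid\TT]=\mathbf 1_{v=w}$. Thus $H$ is the covariance of $H\zeta$, and it is positive definite on finitely supported vectors. By \eqref{eq:green}, $\mu_v^R:=\langle r_v^R,\zeta\rangle$ is the conditional mean of $\zeta_v$ given the values outside $\cB_{R-1}(v)$. It converges in $L^2$ to the conditional mean $\mu_v$ given the tail $\sigma$-field. Since $(H\zeta)_v$ is independent of the tail, we get
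\begin{equation}\label{eq:mu}
H\mu=0,\qquad \E[(\zeta_v-\mu_v)(\zeta_w-\mu_w)\mid\TT]=\xi_v(w),\qquad \E[\mu_v\mu_w\mid\TT]=t^{\dist(v,w)}-\xi_v(w).
\end{equation}
In particular $\E[\mu_o^2\mid\TT]=\E[\mu_o\zeta_o\mid\TT]=C/(1+C)$.

\subsection{Two transfer operators}

Equation \eqref{eq:rde} says that
\[
L(s):=\E e^{-sC}=e^{-\Lambda(s)},\qquad\text{where }\ \Lambda(s):=\alpha\,\E\big[1-e^{-s\Gamma(C)}\big]\in[0,\alpha].
\]
For $j=1,2$, let $Q_j$ be the Mehler operator with correlation $t$ on $\R^{2j}$, acting on functions of $s=\|x\|^2/2$. It is a compact, positive definite, self-adjoint Markov operator on $L^2(s^{j-1}e^{-s}ds)$. A Gaussian integral gives
\begin{equation}\label{eq:Q}
Q_j\,e^{-c\,\cdot}=g(c)^j\,e^{-\Gamma(c)\,\cdot}.
\end{equation}
The operator $\cA_j=\alpha t^2LQ_j$ is then compact, positive definite and self-adjoint on $\cH_j=L^2(s^{j-1}e^{-s}L(s)^{-1}ds)$. It will propagate $j$-th moments along the tree.

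\begin{lemma}\label{lem:A2}
We have $C=0$ almost surely if and only if $\alpha t^2\le1$. If $\alpha t^2>1$, then $\|\cA_2\|<1$, and the law of $C$ is continuous as the mean offspring $\alpha'$ increases to $\alpha$. Moreover, there are $K$ and $\kappa<1$ such that, for all $R$ and every mean offspring $\alpha'\le\alpha$ close enough to $\alpha$,
\begin{equation}\label{eq:decay}
\E\sum_{\dist(o,w)=R}(1+\deg w)\,\xi_o(w)^2\le K\kappa^R .
\end{equation}
\end{lemma}

\begin{proof}
Let $\phi(s)=(1-L(s))/s=\E\int_0^Ce^{-cs}dc$. From \eqref{eq:Q} and $\Gamma'=t^2g^2$,
\begin{equation}\label{eq:phi}
\alpha t^2Q_2\phi=\Lambda/s .
\end{equation}
Integrating against $se^{-s}ds$ gives $\alpha t^2\int(1-e^{-\Lambda})e^{-s}ds=\int\Lambda e^{-s}ds$. This forces $\Lambda=0$ if $\alpha t^2\le1$. If $\alpha t^2>1$, let $\Sigma_R$ be the sum of $\zeta$ over depth $R$. By Cauchy--Schwarz,
\[
\E(\mu_o^R)^2\ge\frac{(\E\zeta_o\Sigma_R)^2}{\E\Sigma_R^2}=\frac{(\alpha t)^{2R}}{\alpha^R\sum_{j=0}^R(\alpha t^2)^j}\ge1-\frac1{\alpha t^2},
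\]
so $C$ is not almost surely zero.

Assume now $\alpha t^2>1$. By \eqref{eq:phi}, $\cA_2\phi=\frac{\Lambda}{e^\Lambda-1}\phi<\phi$ on $(0,\infty)$. Pairing with a nonnegative leading eigenfunction gives $\|\cA_2\|<1$.

Couple the trees by thinning. As $\alpha'\uparrow\alpha$, their variables $C$ increase to a nonzero solution $C_-\le C$ of \eqref{eq:rde}. Identity \eqref{eq:phi} holds for both solutions, so the symmetry of $Q_2$ yields
\[
\int_0^\infty\big[(1-e^{-\Lambda_-})\Lambda-(1-e^{-\Lambda})\Lambda_-\big]\frac{e^{-s}}s\,ds=0 .
\]
Since $0<\Lambda_-\le\Lambda$ and $x/(1-e^{-x})$ is strictly increasing, $\Lambda_-=\Lambda$. This is the continuity claim. As $Q_2$ is compact, $\|\cA_2\|=\alpha t^2\|L^{1/2}Q_2L^{1/2}\|$ is also continuous as $\alpha'\uparrow\alpha$. It thus stays below some $\kappa<1$.

Finally let $N_w$ be the number of children of $w$, and put
\[
Z_R=\sum_{\dist(o,w)=R}(2+N_w)\prod_{u\in(o,w]}t^2g(C_u)^2,\qquad \tau_R(s)=\E[Z_Re^{-sC}].
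\]
The Mecke formula at the root and \eqref{eq:Q} give $\tau_{R+1}=\cA_2\tau_R$. The left side of \eqref{eq:decay} is at most $\E[Z_R(1+C)^{-2}]=\int\tau_R(s)se^{-s}ds\le K\kappa^R$.
\end{proof}

The next lemma is what rules out insiders at other locations.

\begin{lemma}\label{lem:A1}
If $\alpha t^2>1$, then $\psi:=-L'=L\Lambda'$ satisfies $\cA_1\psi=\psi$. On the orthogonal complement of $\psi$, the spectrum of $\cA_1$ lies in $[0,t^2]$.
\end{lemma}

\begin{proof}
Since $\psi=\E[Ce^{-sC}]$, \eqref{eq:Q} gives $\alpha t^2Q_1\psi=\Lambda'$, that is, $\cA_1\psi=\psi$. So $\mathsf Pu=\cA_1(\psi u)/\psi$ is a Markov operator, unitarily equivalent to $\cA_1$ and reversible for the probability $\pi\propto L\Lambda'^2e^{-s}ds$. Let $\lambda>0$ be its largest eigenvalue on centred functions.

Under $Q_1$, the state following $s$ is $a$ times a Gamma variable of shape $1+J$, where $J$ is Poisson with mean $t^2s/a$. Both steps have monotone likelihood ratios, so the kernels of $Q_1$ and $\mathsf P$ do too \cite{Karlin}. Hence $\mathsf P$ preserves nondecreasing functions. Such functions span a dense subspace of $L^2(\pi)$, so some centred nondecreasing $u$ has a nonzero projection $u_*$ on the eigenspace of $\lambda$. Then $u_*=\lim_j\lambda^{-j}\mathsf P^ju$ is nondecreasing.

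Consider the strictly increasing function $u_0=1/\Lambda'\in L^2(\pi)$. Using $g=1-a\Gamma/t^2$ in \eqref{eq:Q}, we get $\mathsf Pu_0=t^2(\alpha-\Lambda)/\Lambda'-a$. The centred function $w=t^2u_0-\mathsf Pu_0+a\pi(u_0)$ therefore equals $\Xi/\Lambda'$, where
\[
\Xi=t^2(\Lambda-\alpha+1)+\beta\Lambda',\qquad\beta=a(1+\pi(u_0)).
\]
With $\Gamma=\Gamma(C)$ we have $\Xi'(s)=\alpha\E[\Gamma(t^2-\beta\Gamma)e^{-s\Gamma}]$. Thus $e^{st^2/\beta}\,\Xi'(s)$ is nondecreasing, and $\Xi'$ can only change sign from negative to positive.

We claim that $w(0)\le0$. Let $U_b=C/(1+bC)$ and
\[
\Psi(b)=\frac{\E[(1+bC)^{-1}]}{\E U_b}=\frac1{\E U_b}-b .
\]
The second derivative of $\Psi$ has the sign of $(\E U_b^2)^2-\E U_b\,\E U_b^3\le0$, so $\Psi$ is concave. Now $u_0(0)=\Psi(0)$ and $\mathsf Pu_0(0)=Q_1L(0)/Q_1\psi(0)=\Psi(a)$. By Cauchy--Schwarz,
\[
\pi(u_0)=\frac{\int L\Lambda'e^{-s}ds}{\int L\Lambda'^2e^{-s}ds}\le\frac{\int Le^{-s}ds}{\int L\Lambda'e^{-s}ds}=\Psi(1).
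\]
Hence $w(0)\le(1-a)\Psi(0)+a\Psi(1)-\Psi(a)\le0$.

It follows that the centred function $w$ is nonpositive up to some $s_0>0$ and nonnegative afterwards. Therefore
\[
(t^2-\lambda)\,\pi(u_0u_*)=\pi(wu_*)=\pi\big(w\,(u_*-u_*(s_0))\big)\ge0 .
\]
By Chebyshev's association inequality $\pi(u_0u_*)>0$, so $\lambda\le t^2$.
\end{proof}

\section{The geometric graph in logarithmic dimension}\label{sec:graph}

\subsection{Local structure}

Let $T\varphi(x)$ be the average of $\varphi$ over $\Cp(x)$. The operator $T$ is self-adjoint on $L^2(\sigma)$, and acts as a scalar $\lambda_j$ on spherical harmonics of degree $j$.

\begin{lemma}\label{lem:cap}
We have $\theta_n\to\theta$ and $\sup_j|\lambda_j-\theta^j|\to0$. Uniformly in unit vectors $x,x'$, a uniform point $y$ of $\Cp(x)$ satisfies $\langle y,x'\rangle=\theta\langle x,x'\rangle+o(1)$.
\end{lemma}

\begin{proof}
The density of one coordinate on the sphere gives, uniformly for $u$ in compact subsets of $(0,1)$,
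\begin{equation}\label{eq:cap}
\sigma\{y:\langle x,y\rangle\ge u\}=(1-u^2)^{k/2}k^{O(1)} .
\end{equation}
With \eqref{A}, this shows that $\theta_n\to\theta$ and $\langle y,x\rangle\to\theta$. The component of $y$ orthogonal to $x$ has a uniform direction, which gives the last claim. For $x'\perp x$, the function $\langle\cdot,x+\ic x'\rangle^j$ is a harmonic of degree $j$, so $\lambda_j=\E\langle y,x+\ic x'\rangle^j$. The variable $\langle y,x+\ic x'\rangle$ has modulus at most $1$ and tends to $\theta<1$. The uniform convergence follows.
\end{proof}

We will often add extra points to the sample. Given a fixed finite rooted tree $\tau$, place its root uniformly on the sphere, and each other vertex uniformly in the cap of its parent.

\begin{lemma}\label{lem:local}
Add these points to an independent uniform sample of size $n-1$, or of size Poisson$(n)$. For each $R$, the $R$-neighbourhood of $\tau$ converges in law to that of $\tau$ with an independent copy of $\TT$ rooted at each vertex. All pairs in this neighbourhood satisfy $\langle x_v,x_w\rangle=\theta^{\dist(v,w)}+o(1)$. Its size has bounded moments of all orders.
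\end{lemma}

\begin{proof}
Starting from $\tau$, give each point a Poisson$(\alpha)$ number of new children, uniform in its cap. By Lemma \ref{lem:cap} and induction, inner products in this branching walk converge to $\theta^{\dist}$. As $\theta^2<\theta$, with high probability no point of the first $R$ generations lies in the cap of a non-neighbour. Exploring a Poisson sample cap by cap produces the same process, except that children falling in an already explored cap are discarded. So the two agree with high probability.

A sample of size $n-1$ differs from a Poisson sample by $o(n)$ independent points, which miss the explored caps with high probability. Finally, any $j$ vertices of the neighbourhood are joined to $\tau$ by a forest with at most $jR$ edges, and a labelled forest with $e$ edges is present with probability $(\alpha/n)^e$. This bounds the moments.
\end{proof}

Call a matrix $J=J(G)$ \emph{local} if, for some fixed $R$, its row $v$ is supported in $\cB_R(v)$, is determined by this rooted graph, and is bounded by a polynomial in its size. Sums and products of local matrices are local. In the next lemma $\zeta$ has parameter $t=\theta$.

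\begin{lemma}\label{lem:lln}
For local $J,J'$, the norm of $\frac kn(JX)^\top J'X-\E[(J\zeta)_o(J'\zeta)_o]\,I_k$ tends to $0$ in $L^2$. Moreover, $\sup_{\|b\|=1}\frac1n\sum_v|\sqrt k(JXb)_v|^3=O(1)$.
\end{lemma}

\begin{proof}
By rotation invariance, the mean of $\frac kn(JX)^\top J'X$ is $\E\langle(JX)_1,(J'X)_1\rangle I_k$. Lemma \ref{lem:local} identifies the limit of this scalar. Outside an event of probability $n^{-\omega(1)}$ all degrees are at most $\log n$, and then resampling one point changes each entry by $n^{-1+o(1)}$. By the Efron--Stein inequality, each of the $k^2$ entries has variance at most $n^{-1+o(1)}$. This proves the first claim.

The same variance bound holds for the entries of $\frac{k^2}n\sum_vx_v^{\otimes4}$. So $f=\sqrt kXb$ satisfies $\sum_vf_v^4\le(3+o(1))n$, uniformly in unit $b$. Now $\sum_v|(Jf)_v|^3\le\sum_wK_w|f_w|^3$, with $K_w$ polynomial in $|\cB_{2R}(w)|$, and H\"older's inequality concludes.
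\end{proof}

\subsection{Limiting spectral distribution of $H_t$}

\begin{proposition}\label{prop:nu}
On $\TT$, the operator $H_t$ is almost surely essentially self-adjoint on finitely supported vectors, and
\begin{equation}\label{eq:inv}
\langle H_t^{-1/2}\delta_v,H_t^{-1/2}\delta_w\rangle=\xi_v(w).
\end{equation}
The expected spectral distribution of $H_t$ on $G$ converges to the expected spectral measure $\nu_t$ at the root of $\TT$. The measure $\nu=\nu_\theta$ has an exponential moment, satisfies $\int\lambda^{-1}d\nu=1-q$, and satisfies the second equality in \eqref{eq:ent}.
\end{proposition}

\begin{proof}
On a finite graph $\pm H_t\preceq I+\frac t{1-t}D$, so $\tr H_t^{2j}\le2\tr(I+\frac t{1-t}D)^{2j}$. By Lemma \ref{lem:local} the moments converge, and on $\TT$ we get $\E\|H_t^j\delta_o\|^2\le K\,(2j)!$. Thus $\delta_o$ is almost surely an analytic vector, and by unimodularity so is every $\delta_v$. Nelson's theorem \cite[Theorem X.39]{RS} gives essential self-adjointness. The same bound gives the exponential moment, and convergence follows by the method of moments.

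For finitely supported $h$, the quantity $\|H_t^{-1/2}h\|^2$ is the supremum of $2\langle h,f\rangle-\langle f,H_tf\rangle$ over finitely supported $f$. It is therefore the limit of the corresponding quantities for the restrictions of $H_t$ to growing balls. For $h=\delta_v$ this limit is $\xi_v(v)\le1$, and polarization gives \eqref{eq:inv}. In particular $\int\lambda^{-1}d\nu=1-q$.

Let $\dot H_t=(2tD-(1+t^2)A)/a^2$ be the derivative of $H_t$. For $\epsilon>0$,
\[
\frac d{dt}\,\frac1n\E\log|\det(H_t+\ic\epsilon)|=\operatorname{Re}\E\langle\dot H_t\delta_1,(H_t+\ic\epsilon)^{-1}\delta_1\rangle .
\]
Integrate over $[0,\theta]$ and let $n\to\infty$. The right side converges to its analogue on $\TT$, because local convergence to an essentially self-adjoint operator implies strong resolvent convergence \cite[Theorem VIII.25]{RS}. By \eqref{eq:inv}, the resolvent entries on $\TT$ are bounded by $1$ and tend to $\xi_v(w)$ as $\epsilon\to0$. Hence $\int\log\lambda\,d\nu=\int_0^\theta\E\langle\dot H_t\delta_o,\xi_o\rangle dt$. By the Mecke formula, with $C'$ an independent copy of $C$,
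\[
\E\langle\dot H_t\delta_o,\xi_o\rangle=\frac{\alpha t}{a^2}\,\E\frac{2-(1+t^2)g(C')}{1+C+\Gamma(C')}
=\frac{\alpha t}a\,\E\frac{(1-\rho_t)(1+\rho_t')}{1-t^2\rho_t\rho'_t}
=\frac{\alpha t}a-\alpha\,\E\frac{t\rho_t\rho'_t}{1-t^2\rho_t\rho_t'} .
\]
The last step uses the symmetry between $\rho_t$ and $\rho_t'$. Integration in $t$ finishes the proof.
\end{proof}

\subsection{Approximate null vectors}

Take $t=\theta$, and let $M^R$ be the $n\times k$ matrix with rows $M_v^R=\sum_wr_v^R(w)x_w$. From now on $R_n\to\infty$ is a sequence growing so slowly that the countably many limits we use, proved for fixed $R$, also hold along it. Put $M=M^{R_n}$.

\begin{proposition}\label{prop:M}
The following hold.
\begin{enumerate}[(i)]
\item Both $\frac knM^\top M$ and $\frac knM^\top X$ are $qI_k+o(1)$ in norm, and $\frac kn\|H_\theta M\|^2=o(1)$.
\item The variable $\|M_1\|^2$ converges in law to $\rho_\theta$, and its mean converges to $q$.
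\item For every random set $\mathcal S$ of $o(n)$ vertices, $\frac kn\|\mathbf 1_{\mathcal S}M\|^2=o(1)$.
\item For bounded continuous $\varphi$, $\frac1n\E\langle X-M,\varphi(H_\theta)(X-M)\rangle\to\int\varphi(\lambda)\lambda^{-1}d\nu(\lambda)$.
\end{enumerate}
\end{proposition}

\begin{proof}
For fixed $R$, Lemmas \ref{lem:local} and \ref{lem:lln} express the limits in (i) and (ii) in terms of $\mu^R$. Since $\E[(\mu^R_v)^2\mid\TT]\le1$, we can let $R\to\infty$ by dominated convergence and use \eqref{eq:mu}.

In the same way $\frac kn\|M-M^R\|^2\to\E(\mu_o-\mu_o^R)^2$, which is small for large $R$. Claim (iii) holds for $M^R$ by the third moment bound of Lemma \ref{lem:lln}, so it holds for $M$.

For $\varphi(\lambda)=\lambda^j$ with $j\geq0$, the limit in (iv) is $\E\langle H_\theta^j\delta_o,\xi_o\rangle=\int\lambda^{j-1}d\nu$, by \eqref{eq:mu} and \eqref{eq:inv}. The finite measure $\lambda^{-1}d\nu$ is determined by its moments, and (iv) follows.
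\end{proof}

\section{Proof of Theorem \ref{thm:ins}}\label{sec:ins}

In this section $\alpha t^2>1$, $t\notin\{\theta^2,\theta^3,\dots\}$ and $H=H_t$. Call a random vector $f$ \emph{negligible} if $\frac1n\sum_v\min(1,|f_v|)=o(1)$. Call it a \emph{quasimode} if $\|f\|^2\le n$ and $Hf$ is negligible. It may depend arbitrarily on the points and on further randomness. The main step is the following rigidity statement.

\begin{proposition}\label{prop:rigid}
There is a random linear map $\ell:\R^n\to\R^k$, with $\|\ell\|\le K/\sqrt n$ and with $\ell=0$ if $t\ne\theta$, such that every quasimode $f$ with $\ell(f)=o(1)$ is negligible.
\end{proposition}

We prove it for a sample of Poisson$(n)$ points. This suffices: the two graphs can be coupled so as to differ in $o(n)$ vertices and edges, and restriction or extension by zero preserves quasimodes.

\subsection{A cavity equation}

Write $c_v=c_v^{R_n}$ and $\omega(c)=t(1+c)g(c)\in[t,t/a]$. For a point $y$ of the sphere let $N(y)=\{v:x_v\in\Cp(y)\}$.

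Call $v$ \emph{regular} if, for $y$ uniform in $\Cp(x_v)$, the mean of $|N(y)|$ is at most $\alpha+2$ and the probability that $N(y)=\{v\}$ is at least $e^{-\alpha}/2$. Lemma \ref{lem:local}, applied to a root with two children, gives the first two moments of these quantities. It shows that they concentrate at $\alpha+1$ and $e^{-\alpha}$. So all but $o(n)$ vertices are regular. Define
\[
c(y)=\sum_{v\in N(y)}\Gamma(c_v),\qquad h(y)=\sum_{v\in N(y)\text{ regular}}\omega(c_v)f_v .
\]
The same second moment argument shows that, for each $s\geq0$,
\begin{equation}\label{eq:selfav}
Te^{-sc}\to L(s),\qquad \alpha\big(1-Te^{-s\Gamma(c)}\big)\to\Lambda(s)\qquad\text{in }L^2(\PP\otimes\sigma).
\end{equation}
The two conditions of regularity give, respectively,
\begin{equation}\label{eq:hf}
\int h^2d\sigma\le\frac Kn\|f\|^2,\qquad \frac1n\sum_v\min(1,|f_v|)\le K\int\min(1,|h|)\,d\sigma+o(1).
\end{equation}

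\begin{lemma}\label{lem:cavity}
Let $f$ be a quasimode, $s\ge0$ and $u\in\R$. Put $\chi=e^{-sc+\ic uh}$ and $\widehat\chi=e^{-s\Gamma(c)+\ic utg(c)h}$. Then
\[
\big\|T\big(\chi-e^{\alpha(T\widehat\chi-1)}\big)\big\|_{L^2(\sigma)}=o(1).
\]
\end{lemma}

The lemma says that the neighbours of a point contribute to $h$ as if they were fresh Poisson points, although $f$ was chosen after seeing them. To prove it we resample the points in $\epsilon n$ caps. Near these caps, $f$ is described by a family of vectors too small to fit the new points.

\begin{proof}
Let $\mathcal E=\chi-e^{\alpha(T\widehat\chi-1)}$, so that $|\mathcal E|\le2$ and $\|T\mathcal E\|^2=\int(T^2\overline{\mathcal E})\,\mathcal E\,d\sigma$. Harmonics of bounded degree span a space of dimension $k^{O(1)}$. By Lemma \ref{lem:cap}, the set $\{T\varphi:|\varphi|\le2\}$ therefore contains a deterministic $o(1)$-net $\mathcal F$ for $L^2(\sigma)$ with $|\mathcal F|=e^{o(n)}$. It suffices to show that $\int\varphi\,\mathcal E\,d\sigma=o(1)$ for a random $\varphi\in\mathcal F$.

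Take a large integer $R$ and put
\[
R_0=\lfloor\sqrt R\rfloor,\qquad\epsilon=\alpha^{-2R_0},\qquad m=\lfloor\epsilon n\rfloor .
\]
A quantity is \emph{small} if it tends to $0$ in probability as $n\to\infty$ and then $R\to\infty$. Constants $K$ do not depend on $R$.

Draw uniform points $y_1,\dots,y_m$, independent of the sample, of $f$ and of $\varphi$. Let $W$ be the union of their caps, and $W_i$ the part of $\Cp(y_i)$ covered by no other of these caps. Let $G'$ be the graph on the sample points outside $W$. We write $H'$, $c'_v$, $\xi'_v$, $r'_v$ for $H$, $c^R_v$, $\xi^R_v$, $r^R_v$ computed in $G'$.

\smallskip
\emph{Step 1: a parametrization.} On $G'$ we have $H'f=Hf+b$, where
\[
b_v=\frac ta\sum_{w\sim v,\ x_w\in W}(f_w-tf_v).
\]
Let $\bar b$ be the same sum restricted to edges whose endpoints have degree at most $R$. Each point lies in $W$ with conditional probability at most $\alpha\epsilon$, so $\E\|\bar b\|^2\le KR^2m$. Let $\xi''_v$ be the restriction of $\xi'_v$ to depths greater than $R_0$. With $f$ restricted to $G'$, set
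\[
\Psi_v=(\epsilon^{-1/2}r'_v,\ R\,\xi''_v),\qquad F=(\epsilon^{1/2}f,\ \bar b/R),\qquad U_v=\langle\Psi_v,F\rangle .
\]
Then $\E\|F\|^2\le Km$. For $z$ on the sphere, with sums over the vertices of $G'$ in $N(z)$, define
\[
c'(z)=\sum_v\Gamma(c'_v),\qquad h'(z)=\sum_v\omega(c'_v)U_v,\qquad\widehat\chi'=e^{-s\Gamma(c')+\ic utg(c')h'} .
\]

\smallskip
\emph{Step 2: local identities.} Let $z$ be uniform in $\Cp(y_1)$. We claim that
\begin{equation}\label{eq:claims}
\widehat\chi(z)-\widehat\chi'(z)\qquad\text{and}\qquad\chi(y_1)-\prod_{x_w\in W_1}\widehat\chi'(x_w)\qquad\text{are small.}
\end{equation}
By Lemma \ref{lem:local}, the neighbourhood of $y_1$ is asymptotically a Poisson tree, with one extra child $z$ carrying its own Poisson tree. By Lemma \ref{lem:cap}, the caps of two of its vertices intersect in measure $o(1/n)$. So its vertices are covered by the caps of $y_2,\dots,y_m$ asymptotically independently, each with probability $1-e^{-\alpha\epsilon}$. We record three facts.
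\begin{enumerate}[(a)]
\item No vertex within distance $R_0+3$ of $y_1$ is so covered, and all degrees within distance $R+2$ are at most $R$. This fails with limiting probability at most $K(\epsilon\alpha^{R_0}+\alpha^{2R}/R!)$.
\item Let $v$ be a grandchild of $y_1$. Seen from $v$, the graph $G'$ is asymptotically a Poisson tree of mean offspring $\alpha'=\alpha e^{-\alpha\epsilon}$. On this tree, $\xi^R\le\xi$ and \eqref{eq:decay} give
\[
\E\|\Psi_v\|^2\le K(\epsilon^{-1}\kappa^R+R^2\kappa^{R_0}),
\]
so $\|\Psi_v\|$ is small. Also, $c'_v$ lies between the variable $C$ of the thinned tree and the depth-$R$ value for the full tree of descendants of $v$. These two bounds differ by a small amount, by Lemma \ref{lem:A2}.
\item Let $\mathcal S$ be a set of vertices independent of $y_1$ and $z$. It comes within distance $j$ of $y_1$ with probability at most
\[
\frac{2\alpha}n\,\E\sum_{v\in\mathcal S}|\cB_j(v)|\le K_j\sqrt{\E|\mathcal S|/n}.
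\]
Hence, as $n\to\infty$, $Hf$ tends to $0$ within distance $R+2$ of $y_1$. Within distance $2$, the values of $f$ are tight and all vertices are regular with high probability.
\end{enumerate}
Apply \eqref{eq:green} in $G'$ at a grandchild $v$. By (a) and (c), up to a small error,
\[
U_v=f_v-\frac{b_v}{1+c'_v}.
\]
If $v$ is a child of $z$, then $b_v=0$, and $c'_v-c_v$ is small by (b). This proves the first claim in \eqref{eq:claims}.

If $v$ is a child of a sample point $w$, then $b_v=\frac ta(f_w-tf_v)$. Up to a small error,
\[
\omega(c'_v)U_v=\Gamma(c'_v)f_w+\frac ta(f_v-tf_w).
\]
Summing over $v\sim w$ gives $h'(x_w)=(1+c'(x_w))f_w-(Hf)_w$, up to a small error. By (b), $c'(x_w)-c_w$ is small. So $tg(c'(x_w))h'(x_w)-\omega(c_w)f_w$ is small, and the second claim follows.

\smallskip
\emph{Step 3: a uniform law of large numbers.} Condition on the $y_i$ and on the sample outside $W$, and regard $F$ as a free parameter. The vectors $\Psi_v$ are now fixed, and the samples in $W_1,\dots,W_m$ are independent Poisson processes. We can write
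\[
\Theta_i(F):=\prod_{x_w\in W_i}\widehat\chi'(x_w)=\exp\big(-s\gamma_i+\ic u\langle\Phi_i,F\rangle\big),
\]
with conditionally independent pairs $(\gamma_i,\Phi_i)$ and $\gamma_i\ge0$. The conditional mean of $\Theta_i(F)$ is
\[
\overline\Theta_i(F)=\exp\Big(n\int_{W_i}(\widehat\chi'-1)\,d\sigma\Big).
\]
By (b), $\|\Phi_1\|$ is small. Choose $\delta=\delta_R\to0$ with $\limsup_n\PP(\|\Phi_1\|>\delta)\le\delta$. We claim that
\begin{equation}\label{eq:ulln}
\max_{\varphi\in\mathcal F}\ \sup_{\|F\|^2\le m/\delta}\Big|\frac1m\sum_{i=1}^m\varphi(y_i)\big(\Theta_i(F)-\overline\Theta_i(F)\big)\Big|\quad\text{is small.}
\end{equation}
We may replace $\Phi_i$ by $0$ whenever $\|\Phi_i\|>\delta$. This changes the averages and their conditional means by a small amount, uniformly in $F$ and $\varphi$.

Fix $\varphi$. The real and imaginary parts of the summands $\varphi(y_i)\Theta_i(F)$ are bounded, $2|u|$-Lipschitz functions of $\langle\Phi_i,F\rangle$. Let $\varepsilon_i$ be independent signs. By symmetrization and the contraction principle \cite[Theorem 4.12]{LT}, the conditional mean of the supremum over $F$ is at most
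\[
\frac K{\sqrt m}+\frac Km\sqrt{\frac m\delta}\ \E\Big\|\sum_i\varepsilon_i\Phi_i\Big\|\le\frac K{\sqrt m}+K\sqrt\delta .
\]
By the bounded differences inequality, the supremum exceeds its mean by $\delta$ with probability at most $e^{-\delta^2m/K}$. As $|\mathcal F|=e^{o(n)}$, a union bound proves \eqref{eq:ulln}.

We now insert the actual $F$ and $\varphi$; the bound $\|F\|^2\le m/\delta$ fails with probability at most $K\delta$. We have $n\,\E\sigma(\Cp(y_1)\setminus W_1)\le\alpha^2\epsilon$. By \eqref{eq:claims} and exchangeability, the average in \eqref{eq:ulln} differs by a small amount from $\frac1m\sum_i\varphi(y_i)\mathcal E(y_i)$. The latter is $\int\varphi\,\mathcal E\,d\sigma+o(1)$, because $\varphi\,\mathcal E$ is independent of the $y_i$. This integral does not depend on $R$, so it is $o(1)$.
\end{proof}

\subsection{Rigidity of quasimodes}

\begin{proof}[Proof of Proposition \ref{prop:rigid}]
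Put $S(y,s)=h(y)e^{-sc(y)}$, an element of $L^2(\sigma)\otimes\cH_1$. If $t=\theta$, define
\[
\ell(f)=\sqrt k\int y\,\langle S(y,\cdot),\psi\rangle_{\cH_1}\,d\sigma(y).
\]
The coordinates of $\sqrt k\,y$ are orthonormal in $L^2(\sigma)$, so \eqref{eq:hf} gives $\|\ell\|\le K/\sqrt n$.

Let $f$ be a quasimode with $\ell(f)=o(1)$. We work under $\PP\otimes\sigma$. By \eqref{eq:hf}, it is enough to show that $h_\infty=0$ whenever $(c,h)$ converges in law to $(C,h_\infty)$ along a subsequence. Note that $\E h_\infty^2<\infty$.

Replace $h$ by $h\mathbf 1_{|h|\le K_n}$, where $K_n\to\infty$ so slowly that $h^2$ becomes uniformly integrable. This changes $h$ on a set of vanishing measure, so Lemma \ref{lem:cavity} still holds. The change tends to $0$ in $L^{4/3}(\sigma)$, and the functions $\sqrt k\langle b,\cdot\rangle$ with $\|b\|=1$ are bounded in $L^4(\sigma)$. So, when $t=\theta$, the integral defining $\ell$ is still $o(1)$.

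Fix $s$ and let $\Delta=\alpha T(\widehat\chi-e^{-s\Gamma(c)})$. By \eqref{eq:selfav} and Lemma \ref{lem:cavity}, for each $u$,
\begin{equation}\label{eq:cav2}
T\chi-L(s)\,Te^{\Delta}\to0\quad\text{in }L^2(\PP\otimes\sigma).
\end{equation}
We have $|\Delta|\le\alpha\min(2,|u|\,T|h|)$, and $(T|h|)^2$ is uniformly integrable. So both sides of \eqref{eq:cav2} can be expanded at $u=0$ uniformly in $n$, to first order in $L^2$ and to second order in $L^1$.

By \eqref{eq:Q}, $\Delta=\ic u\,\alpha t\,TQ_1S+o(u)$. The first order terms give $TS-\alpha tL\,T^2Q_1S\to0$ for each $s$. By dominated convergence,
\[
\big(I-t^{-1}T\otimes\cA_1\big)\,TS\to0\quad\text{in }L^2(\PP\otimes\sigma)\otimes\cH_1 .
\]
By Lemma \ref{lem:A1}, the operator $t^{-1}T\otimes\cA_1$ has norm at most $t$ on $L^2(\sigma)\otimes\psi^\perp$. On $L^2(\sigma)\otimes\psi$ its eigenvalues are the $\lambda_j/t$. By Lemma \ref{lem:cap} they stay away from $1$, except for $j=1$ when $t=\theta$. In that case the corresponding component of $S$ is a constant multiple of $\ell(f)$, which tends to $0$. We conclude that $TS\to0$. Along a further subsequence, $TQ_1S(\cdot,s)\to0$ in $L^2(\PP\otimes\sigma)$ for almost every $s$.

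For such $s$, take expectations in \eqref{eq:cav2} and compare the terms of order $u^2$. The term $\Delta^2/2$ contributes nothing in the limit. With $\tau(s)=\E[h_\infty^2e^{-sC}]$, we obtain
\[
\tau(s)=\alpha t^2L(s)\,\E\big[g(C)^2h_\infty^2e^{-s\Gamma(C)}\big]=\cA_2\tau(s).
\]
The function $\tau$ is bounded and $\|\cA_2\|<1$. Hence $\tau=0$ and $h_\infty=0$.
\end{proof}

\subsection{Identification of the insiders}

For any random $s\in[-1,1]^n$, the vector $P_ts$ is a quasimode. A negligible vector of norm $O(\sqrt n)$ has $\ell^1$ norm $o(n)$. Part (i) of Theorem \ref{thm:ins} follows from Proposition \ref{prop:rigid}, by choosing $s$ to maximize $\|P_ts\|_1$.

Now let $t=\theta$ and $P=P_\theta$. Put $\mathsf M=\sqrt kM$, and let $\Pi$ be the projector on its range. By Proposition \ref{prop:M}(i), $\Pi$ has rank $k$ with high probability, $\frac knX^\top\Pi X=qI_k+o(1)$, and $\|H\Pi\|=o(1)$. If $\eta\to0$ slowly enough, then
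\begin{equation}\label{eq:PPi}
\|(I-P)\Pi\|\le\|H\Pi\|/\eta=o(1).
\end{equation}

We claim that $\|(\ell\mathsf M)^{-1}\|=O(1)$. Otherwise, along a subsequence, there are events of probability bounded below on which $\ell\mathsf Mb\to0$ for some unit vector $b$. On these events $\mathsf Mb$ is negligible, by Proposition \ref{prop:rigid}. By Proposition \ref{prop:M}(iii) it then has norm $o(\sqrt n)$. This contradicts $\|\mathsf Mb\|^2=(q+o(1))n$.

Given a random $s\in[-1,1]^n$, put $b=(\ell\mathsf M)^{-1}\ell(Ps)$ and $e=Ps-\mathsf Mb$. Then $\|b\|=O(1)$, and with high probability $e/(1+\|b\|)$ is a quasimode in the kernel of $\ell$. So $e$ is negligible. It follows that $\|e\|_1=o(n)$ and, by Proposition \ref{prop:M}(iii), that $\|\Pi e\|=o(\sqrt n)$. Thus
\[
\|(I-\Pi)Ps\|_1=\|e-\Pi e\|_1=o(n).
\]
Together with \eqref{eq:PPi}, this gives $\|P-\Pi\|_{\infty\to1}=o(n)$.

It remains to analyse $V$. Let $M_*$ be $M$ with its rows of norm greater than $1$ set to zero. Since $\rho_\theta<1$, Proposition \ref{prop:M}(ii) gives $\|M-M_*\|_F^2=o(n)$. The matrix $Y_*=\frac k{qn}M_*M_*^\top$ is admissible in step (1). As $\|M_*\|\le\|M\|=O(\sqrt{n/k})$, it satisfies $\|Y_*-\Pi\|_F^2=o(k)$. The inequality $\|Y-P\|_F\le\|Y_*-P\|_F$ rearranges to
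\[
\|Y-\Pi\|_F^2\le\|Y_*-\Pi\|_F^2+2\langle P-\Pi,Y-Y_*\rangle .
\]
Grothendieck's inequality gives $|\langle J,Y'\rangle|\le2\|J\|_{\infty\to1}\max_vY'_{vv}$ for all $J$ and all $Y'\succeq0$. So the right side is $o(k)$. As $VV^\top$ is a nearest rank $k$ projector to $Y$, we get $\|VV^\top-\Pi\|_F\le2\|Y-\Pi\|_F=o(\sqrt k)$. This proves Theorem \ref{thm:ins}.

Aligning principal vectors gives an orthogonal $O$ with $\|VO-M(M^\top M)^{-1/2}\|_F\le\|VV^\top-\Pi\|_F$. With Proposition \ref{prop:M}(i) and (ii), we deduce that
\begin{equation}\label{eq:VM}
\E\min_{O}\big\|\sqrt{qn/k}\,VO-M\big\|_F^2=o(n).
\end{equation}
When $q=0$, \eqref{eq:VM} follows directly from Proposition \ref{prop:M}(ii).

\section{Proofs of Theorems \ref{thm:main} and \ref{thm:ent}}\label{sec:main}

From now on $t=\theta$, $H=H_\theta$ and $\mathcal L=\int\log\lambda\,d\nu$. We first show that $G$ has many realizations, by bounding its entropy. The posterior will then have almost the largest entropy allowed by its second moments, which forces it to be almost Gaussian.

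\subsection{Upper bound on the entropy}

\begin{proposition}\label{prop:upper}
We have $\limsup_n2\Ent(G)/(nk)\le\mathcal L$.
\end{proposition}

\begin{proof}
Fix a small $\delta>0$. Since $\nu$ has an exponential moment, polynomials are dense in $L^2(\nu)$. For $\epsilon>0$, choose a polynomial $p$ with $\|p-\lambda^{-1/2}\|_{L^2(\nu)}\le\epsilon$, and take $R>\deg p$. With independent Gaussian matrices $Z,Z'$ as in \eqref{eq:sample}, put
\[
X'=M^R+p(H)Z+\sqrt\epsilon\,Z' .
\]
We bound the two terms of $\Ent(G)=I(G;X')+\Ent(G\mid X')$, where $I$ is mutual information.

By Lemma \ref{lem:local}, for a typical vertex $v$ and for $w$ equal or adjacent to $v$, the inner product $\langle x'_v,x'_w\rangle$ converges in law to
\[
\E[\mu_v^R\mu^R_w\mid\TT]+\langle p(H)\delta_v,p(H)\delta_w\rangle+\epsilon\mathbf 1_{v=w}.
\]
As $\epsilon\to0$ and $R\to\infty$, this tends in probability to $\theta^{\dist(v,w)}$, by \eqref{eq:mu}, \eqref{eq:inv} and unimodularity. For $v=w$ it also converges in mean. Let $u_v=x'_v/\|x'_v\|$ and $\mathcal V=\{v:|\cB_{2R}(v)|\le K_0\}$, and put
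\[
\mathcal P=\big\{\{v,w\}\subset\mathcal V:\ \langle u_v,u_w\rangle\ge\theta-\delta\big\}.
\]
We can thus choose $\epsilon\le\delta^2$, then $R$, then $K_0$, so that for large $n$,
\[
\E\|X'\|_F^2\le(1+\delta)n,\qquad\E|E\setminus\mathcal P|\le\delta n .
\]

The function $x\mapsto\log(x^2+\epsilon)$ is $\epsilon^{-1/2}$-Lipschitz, so $\int\log(p^2+\epsilon)\,d\nu\ge-\mathcal L-\delta$. Comparing the Gaussian law of $X'$ given $X$ with the law of $Z$, we obtain
\[
I(G;X')\le I(X;X')\le\frac k2\,\E\big[\|X'\|_F^2-n-\log\det(p(H)^2+\epsilon)\big]\le\frac{nk}2\big(\mathcal L+2\delta+o(1)\big).
\]

Next we bound $\E|\mathcal P|$. At most $K_0n$ of its pairs are at distance at most $2R$. For the others, sum over the possible values $F,F'$ of $\cB_R(v),\cB_R(w)$. These are disjoint connected labelled graphs with at most $K_0$ vertices each. If $\cB_R(v)=F$, then $u_v=u^F$, where $u^F$ is a rotation-equivariant function of the rows of $X,Z,Z'$ indexed by $F$. The event $\{F\subset G\}$ depends on the same rows and is rotation invariant. So, given $F\subset G$ and $F'\subset G$, the vectors $u^F$ and $u^{F'}$ are independent and uniform. Considering a spanning tree of $F$ shows that $\sum_{F\ni v}\PP(F\subset G)=O(1)$. By \eqref{eq:cap},
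\[
\E|\mathcal P|\le K_0n+O(n^2)\,\sigma\{y:\langle x,y\rangle\ge\theta-\delta\}\le n^{1+K\delta}
\]
for large $n$, where $K$ depends only on $\theta$.

By Gibbs' inequality, a random subset $E'$ of a given set $\mathcal P'$ has conditional entropy at most $\E|E'|\log(1/x)+x\,\E|\mathcal P'|$, for any $x\in(0,1]$. We apply this to $E\cap\mathcal P$ inside $\mathcal P$ with $x=n^{-K\delta}$, and to $E\setminus\mathcal P$ inside the set of all pairs with $x=1/n$. The set $\mathcal P$ is determined by $X'$ and $\mathcal V$, and $\Ent(\mathcal V)\le n\log2$. Therefore
\[
\Ent(G\mid X')\le(1+K\alpha)\,\delta\,n\log n+O(n).
\]
Since $k\asymp\log n$ and $\delta$ is arbitrary, the proposition follows.
\end{proof}

\subsection{Comparison with a Gaussian field}

Multiply the rows of $X$ by independent radii to get a matrix $\overline X$ with independent $\mathcal N(0,1/k)$ entries. Then $\E\|\overline X-X\|_F^2=o(n)$, and $G$ is a function of $\overline X$.

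Fix a version of $V$ satisfying \eqref{eq:VM}. We can choose $O_*=O_*(X)$ in a $1/k$-net of the orthogonal group so that $\widehat M=\sqrt{qn/k}\,VO_*$ satisfies $\E\|\widehat M-M\|_F^2=o(n)$. Then $\Ent(O_*)=O(k^2\log k)$.

For a fixed $\eta\in(0,1)$, let $\mathcal D$ be the expected relative entropy of the law of $\overline X$ with respect to the law of $\widehat M+[H]_\eta^{-1/2}Z$, both given $(G,O_*)$. The first law is the law of $\overline X$ restricted to one cell of a finite partition. Hence
\[
\mathcal D=\Ent(G,O_*)+\frac k2\,\E\Big[\big\langle\overline X-\widehat M,[H]_\eta(\overline X-\widehat M)\big\rangle-\|\overline X\|_F^2-\log\det[H]_\eta\Big].
\]
As $[H]_\eta$ is bounded, we may replace $\overline X-\widehat M$ by $X-M$. Propositions \ref{prop:nu} and \ref{prop:M}(iv) then give
\begin{equation}\label{eq:D}
\frac{2\mathcal D}{nk}=\frac{2\Ent(G)}{nk}-\mathcal L+\mathcal R(\eta)+o(1),\qquad
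\mathcal R(\eta)=\int\Big(\frac{[\lambda]_\eta}\lambda-1-\log\frac{[\lambda]_\eta}\lambda\Big)d\nu .
\end{equation}
Both $\lambda$ and $1/\lambda$ are $\nu$-integrable, so as $\eta\to0$,
\[
0\le\mathcal R(\eta)\le\eta\int_{\lambda<\eta}\lambda^{-1}d\nu+\eta\int_{\lambda>1/\eta}\lambda\,d\nu=o(\eta).
\]
Since $\mathcal D\ge0$, \eqref{eq:D} implies $\liminf_n2\Ent(G)/(nk)\ge\mathcal L$. With Propositions \ref{prop:nu} and \ref{prop:upper}, this proves Theorem \ref{thm:ent}.

Returning to \eqref{eq:D}, we now have $2\mathcal D/(nk)\to\mathcal R(\eta)$. Talagrand's inequality \cite{Tal} states that $\mathcal W_2(\mathbf P,\mathbf Q)^2\le2v\KL(\mathbf P\,\|\,\mathbf Q)$ whenever $\mathbf Q$ is Gaussian with covariance at most $vI$. Here $v=1/(k\eta)$. So there is a coupling, in which $Z$ is independent of $(G,O_*)$, such that
\[
\limsup_{n\to\infty}\frac1n\,\E\big\|X-\widehat M-[H]_\eta^{-1/2}Z\big\|_F^2\le\frac{\mathcal R(\eta)}\eta .
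\]

Multiply both configurations on the right by one independent Haar matrix. Given $G$, the first still has law $\mathbf P_G$, by rotation invariance, and the second has the law of \eqref{eq:sample}. The bound tends to $0$ with $\eta$, so the error vanishes whenever $\eta_n\to0$ slowly enough. Finally, by \eqref{eq:VM}, building $V$ with this same sequence changes $\sqrt{qn/k}\,V$, up to a rotation, by $o(n)$ in expected squared Frobenius norm. This completes the proof of Theorem \ref{thm:main}. \qed

\end{document}
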